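\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\deftext}[1]{\textbf{#1}}
\newcommand{\cp}{\fatsemi}
\newcommand{\id}{\mathsf{id}}
\newcommand{\PolyCirc}{\mathsf{PolyCirc}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}
\title{Rewriting Polynomial Circuits without Subtraction Takes Exponentially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rewriting Polynomial Circuits without Subtraction}
\institute{}
\maketitle

\begin{abstract}
Polynomial circuits over a commutative semiring form a class of machine learning models with a complete presentation by generators and equations. Completeness ensures that equal models can be rewritten into one another, but does not say how quickly. We construct pairs of circuits of size $O(n)$, equal over every commutative semiring, which are polynomially many rewrites apart if the semiring is a ring and $2^{\Theta(n)}$ rewrites apart otherwise. The lower bound is unconditional, allows arbitrary intermediate circuits, and survives the addition of all valid equations with up to $\varepsilon n$ inputs, for a fixed $\varepsilon>0$. Thus, without subtraction, every presentation by equations of bounded arity needs exponentially long derivations. We also show that circuit size has local minima which are far from optimal and which no short derivation can improve. We end with consequences for probabilistic circuits, saturating arithmetic and reverse derivatives.
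\end{abstract}

\section{Introduction}

Reverse derivative categories~\cite{rdc} support an account of gradient-based learning~\cite{cfgbl} in which models need not compute with real numbers. Wilson and Zanasi~\cite{wz} supplied a family of such categories, $\PolyCirc_S$, whose morphisms are circuits that add and multiply in a commutative semiring $S$. They presented these categories by generators and equations, so that models can be compared and transformed by double-pushout rewriting~\cite{sdr}. They also proposed to treat $S$ as a design choice. For instance, they suggest saturating arithmetic, which has no subtraction, as a remedy for gradients that wrap around.

The presentation is complete: circuits computing the same polynomials are related by a sequence of rewrites. For a tool built on it, however, what matters is how long that sequence has to be. Hardness assumptions offer little guidance, because over $\N$ equality of circuits can be tested in randomised polynomial time. For rings, this question was raised by Hrube\v{s} and Tzameret~\cite{ht09,ht15}, who obtained exponential lower bounds for restricted forms of proof and over certain specially chosen rings. Later arguments count axiom instances and give bounds that are polynomial in the number of variables~\cite{hrubes11,lt}. We know of no earlier superpolynomial bound for unrestricted derivations over $\N$, the nonnegative reals, or saturating arithmetic.

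Our main result answers the question for every commutative semiring that is not a ring. We construct circuits $P_n$ and $Q_n$ of size $O(n)$ which compute the same polynomial, such that rewriting one into the other takes $2^{\Omega(n)}$ steps. A better choice of axioms does not help. If one step may replace \emph{any} subcircuit with at most $k$ inputs by \emph{any} equal circuit, then $2^{n/62-k}$ steps are still needed. Over every ring, the same two circuits are related by a derivation of polynomial length. This single family of identities therefore detects exactly whether $S$ has subtraction.

The obstruction affects optimisation as well as verification. For each constant $c$ we obtain circuits of polynomial size at least $n^c$ which are equal to circuits of size $O(n\log n)$, but from which $2^{\Omega(n)}$ rewrites are needed to save one gate.

Valiant showed that subtraction can exponentially shorten the \emph{computation} of a polynomial~\cite{valiant}. Here both computations are already short, and subtraction shortens the \emph{proof} that they agree. Propositional logic behaves differently: the monotone sequent calculus polynomially simulates the full one on monotone sequents~\cite{agp,bkkk}, and local rewriting of Boolean circuits is closely tied to Extended Frege~\cite{krajicek}. Our setting is also distinct from the algebraic monotone calculus~\cite{hrubes20,part}, a propositional system in which a proof is a monotone circuit.

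The proof follows the bracketing of one monomial through a derivation. The variables sit in an array, which $P_n$ multiplies out by rows and $Q_n$ by columns. For each monomial in a large test set, some step must cut across many rows and many columns at once. We then show that one step can do so for only an exponentially small fraction of the test set. Two ingredients are borrowed. Parse trees and rectangles are standard tools for monotone circuits~\cite{js,ry,bcms}. Our rectangle bound reduces to the unique disjointness problem~\cite{razborov,dewolf}, for which we use the argument of Kaibel and Weltge~\cite{kw}. The new parts are the identity and the invariant that carries these tools from a single circuit to a whole derivation.

\paragraph{Synopsis} Section~\ref{sec:derivations} fixes the notions of circuit and derivation, and Section~\ref{sec:circuits} constructs $P_n$ and $Q_n$. Section~\ref{sec:trees} develops the combinatorics used in Section~\ref{sec:lower} to prove the main theorem. Section~\ref{sec:minima} treats local minima, and Section~\ref{sec:cases} turns to particular model classes. The upper bounds are proved in Appendix~\ref{app:upper}.

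\section{Polynomial Circuits and Their Derivations}
\label{sec:derivations}

Throughout, $S$ is a commutative semiring, and $\B=(\{0,1\},\vee,\wedge)$ is the Boolean semiring. A natural number is read in $S$ as a sum of ones.

\begin{definition}[\cite{wz}]
A \deftext{circuit} over $S$ is a string diagram built from copy, discard, addition, multiplication and a constant for each element of $S$. Its \deftext{size} is its number of \deftext{gates}, meaning additions, multiplications and constants. The category $\PolyCirc_S$ consists of circuits modulo
(I) the cartesian laws for copy and discard,
(II) the laws of commutative semirings, and
(III) the addition and multiplication tables of the constants.
\end{definition}

Circuits are equal in $\PolyCirc_S$ exactly when they compute the same tuple of formal polynomials~\cite[Section 4]{wz}. Each output of a circuit unfolds to a \deftext{term}, a formula in the input variables and constants. The cartesian laws leave these terms unchanged, and we do not charge for their use.

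\begin{definition}
A \deftext{rule} of \deftext{arity} $k$ is a pair of circuits $\ell,r\colon k\to m$ which are equal in $\PolyCirc_S$. A \deftext{step} with this rule has the form
\[
a\cp(\ell\otimes\id)\cp b \quad\longrightarrow\quad a\cp(r\otimes\id)\cp b .
\]
A \deftext{$k$-local derivation} is a sequence of steps with rules of arity at most $k$, with any use of the cartesian laws in between. Its \deftext{length} is the number of steps.
\end{definition}

There is no bound on $m$ or on the sizes of $\ell$, $r$, $a$ and $b$, and every step can be reversed. Derivations that use only the equations (I)--(III) are $3$-local.

A proof may reuse an equation it has already established. To cover this, we will bound a measure that is smaller than length.

\begin{definition}
A \deftext{$k$-local term step} has the form
\begin{equation}\label{eq:step}
K[\ell(t_1,\dots,t_k)]\quad\longrightarrow\quad K[r(t_1,\dots,t_k)] ,
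\end{equation}
where $K$ is a term with one hole, and $\ell,r$ are terms in variables $y_1,\dots,y_k$ computing the same polynomial. Its \deftext{site} is the tuple of polynomials computed by $t_1,\dots,t_k$. The \deftext{cost} of a sequence of term steps is its number of distinct sites.
\end{definition}

An \deftext{equational proof} is a list of equations between circuits with one output. Each line is an instance of (II) or (III), or equates two circuits with the same term, or follows from earlier lines by symmetry, transitivity, or adding or multiplying two equations. Over a field this is the system $\mathbb{P}_c$ of~\cite[Section 1.1 and Remark 3]{ht15}.

\begin{lemma}\label{lem:cost}
Let $G,H$ be circuits with one output. A $k$-local derivation of length $L$ from $G$ to $H$ yields a sequence of $k$-local term steps of cost at most $L$ between their terms. So does an equational proof of $G=H$ with $L$ lines, with $k=3$.
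\end{lemma}

\begin{proof}
Consider one step of a derivation, and let $t_1,\dots,t_k$ be the terms on the input wires of $\ell$, padded with zeros if necessary. After unfolding, the step replaces subterms $\ell_j(t_1,\dots,t_k)$ by $r_j(t_1,\dots,t_k)$ at finitely many disjoint positions, where $j$ ranges over the outputs of the rule. These replacements all have the same site.

In an equational proof, each instance of (II) or (III) is one $3$-local term step. By induction, the two sides of every line are joined by term steps that use only the sites of these instances. Indeed, the inference rules reverse sequences, concatenate them, and place them in a context, and none of this changes a site. \qed
\end{proof}

The absence of subtraction enters through the following folklore fact.

\begin{lemma}\label{lem:hom}
If $S$ is not a ring, there is a semiring homomorphism $h\colon S\to\B$.
\end{lemma}

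\begin{proof}
Call an ideal $I$ \emph{strong} if $a+b\in I$ implies $a\in I$. The additively invertible elements form a strong ideal, which is proper because $S$ is not a ring. By Zorn's lemma there is a maximal proper strong ideal $I$.

Suppose $ab\in I$ and $a\notin I$. The elements $x$ with $x+y=p+sa$ for some $y,s\in S$ and $p\in I$ form a strong ideal containing $I$ and $a$. Hence $1+y=p+sa$ for some such $y,s,p$. Then $b+yb=pb+sab\in I$, so $b\in I$. Thus $I$ is prime and strong, which says that the indicator of $S\setminus I$ is a homomorphism. \qed
\end{proof}

\section{Two Circuits for One Polynomial}
\label{sec:circuits}

We place the variables in a sparse array. Let $n\ge2$ and $D=200$.

\begin{lemma}\label{lem:array}
There is a set $E$ of $N=Dn$ \deftext{cells}, partitioned into \deftext{rows} $R_1,\dots,R_n$ and also into \deftext{columns} $C_1,\dots,C_n$, all of size $D$, such that every union of at least $n/6$ rows meets every union of at least $n/24$ columns.
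\end{lemma}

\begin{proof}
Take $E=[n]\times[D]$, $R_i=\{i\}\times[D]$ and $C_j=\{(i,d):\pi_d(i)=j\}$ for independent uniform permutations $\pi_1,\dots,\pi_D$. Two fixed unions as in the statement are disjoint with probability at most $(1-1/24)^{Dn/6}\le\exp(-Dn/144)$. There are at most $4^n$ pairs of unions, and $200/144>\ln4$. \qed
\end{proof}

Only the constancy of $D$ matters. For an explicit array, take as cells the directed edges of a constant-degree regular expander whose nontrivial normalised eigenvalues are below $1/12$ in absolute value, and apply the expander mixing lemma~\cite{hlw}.

Let $\Gamma=\Z_3\times\Z_3$. A \deftext{word} is a map $w=(w_1,w_2)\colon E\to\Gamma$. Its row and column sums are
\[
\rho_i(w)=\sum_{e\in R_i}w_1(e)\in\Z_3,\qquad \gamma_i(w)=\sum_{e\in C_i}w_2(e)\in\Z_3 .
\]
Let $u_i,v_i\in\{0,1\}$ be the indicators of $\rho_i=0$ and $\gamma_i=0$. Define integer-valued functions of $w$ by $U=\sum_iu_i$, $V=\sum_iv_i$ and
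\begin{equation}\label{eq:F}
F=(U-1)(V-1)+n\cdot|\{i:u_i\ne v_i\}| .
\end{equation}
Since $(U-1)(V-1)=(U-1)^2+(U-1)\sum_i(v_i-u_i)$, we also have
\begin{equation}\label{eq:Frow}
F=(U-1)^2+(n-1+U)\sum_i(1-u_i)v_i+(n+1-U)\sum_iu_i(1-v_i).
\end{equation}
In particular $F\ge0$.

Introduce a variable $x_{e,\alpha}$ for each $e\in E$ and $\alpha\in\Gamma$. For $A\subseteq E$, $w\in\Gamma^A$ and a function $\theta$ on $\Gamma^A$, write
\[
x^w=\prod_{e\in A}x_{e,w(e)},\qquad \gen{\theta}_A=\sum_{w\in\Gamma^A}\theta(w)\,x^w .
\]

\begin{definition}
Let $f_n=\gen{F}_E$. A word is a \deftext{test word} if $U=V=0$. It is a \deftext{null word} if $U=V=1$ and $u_i=v_i$ for all $i$.
\end{definition}

Thus $f_n$ has coefficients in $\N$. Test words have coefficient $1$, and null words have coefficient $0$.

\begin{proposition}\label{prop:circuits}
The polynomial $f_n$ is computed by a circuit $P_n$ of size $O(n)$ with constants in $\N$.
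\end{proposition}

\begin{proof}
We compute the three summands of~\eqref{eq:Frow} separately and add them. Whenever $A$ has bounded size, we write $\gen{\theta}_A$ out as a sum of monomials, using $O(1)$ gates.

For the first summand let $X_i=\gen{1-u_i}_{R_i}$ and $Y_i=\gen{u_i}_{R_i}$. Starting from $z_0=1$ and $p_0=q_0=s_0=0$, compute
\begin{equation}\label{eq:rec}
\begin{aligned}
z_i&=z_{i-1}X_i,\\
p_i&=p_{i-1}X_i+(z_{i-1}+p_{i-1})Y_i,\\
q_i&=q_{i-1}X_i+(p_{i-1}+q_{i-1})Y_i,\\
s_i&=s_{i-1}X_i+(p_{i-1}+2q_{i-1}+s_{i-1})Y_i.
\end{aligned}
\end{equation}
Put $U_i=u_1+\dots+u_i$. By induction, these four polynomials are $\gen{\theta}_{R_1\cup\dots\cup R_i}$ with $\theta$ equal, respectively, to
\[
[U_i=0],\qquad [U_i\ge1],\qquad [U_i\ge1](U_i-1),\qquad [U_i\ge1](U_i-1)^2,
\]
where brackets denote indicators. Hence $z_n+s_n=\gen{(U-1)^2}_E$.

For the other summands, let $B_i$ be the union of the rows that meet $R_i\cup C_i$. It contains at most $D+1$ rows, and each row lies in at most $D+1$ of the $B_i$. We can therefore colour the indices with $D^2+D+1$ colours so that sets $B_i$ of one colour are disjoint. Split each sum over $i$ in~\eqref{eq:Frow} by colour.

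For a fixed colour, the sets $B_i$ of that colour and the remaining rows partition $E$ into at most $n$ groups of bounded size. As $n+1-U=1+\sum_j(1-u_j)$, each summand now has the form $\varphi\psi$, where $\varphi$ and $\psi$ are sums of $\N$-valued functions of single groups. We take in one group at a time and maintain $\gen{1}$, $\gen{\varphi}$, $\gen{\psi}$ and $\gen{\varphi\psi}$ for the partial sums. When a group $B$ contributing $\varphi',\psi'$ is joined to the set $A$ of cells already treated, we use
\begin{align*}
\gen{(\varphi+\varphi')(\psi+\psi')}_{A\cup B}
={}&\gen{\varphi\psi}_A\gen{1}_B+\gen{\varphi}_A\gen{\psi'}_B\\
&+\gen{\psi}_A\gen{\varphi'}_B+\gen{1}_A\gen{\varphi'\psi'}_B
\end{align*}
and the analogous expansions of the other three. Each group costs $O(1)$ gates. \qed
\end{proof}

Formula~\eqref{eq:F} is symmetric in $u$ and $v$. Repeating the construction with the roles of $(R_i,u_i)$ and $(C_i,v_i)$ exchanged therefore gives a second circuit $Q_n$ for $f_n$. It follows that $P_n=Q_n$ in $\PolyCirc_S$ for every $S$.

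\section{Parse Trees and Rectangles}
\label{sec:trees}

In this section and the next, whenever $S$ is not a ring we fix a homomorphism $h\colon S\to\B$. All statements about parse trees refer to it.

\begin{definition}
A \deftext{parse tree} of a term is a subtree of its syntax tree that contains the root, exactly one child of each of its addition nodes, both children of each of its multiplication nodes, and no constant $c$ with $h(c)=0$. Its \deftext{monomial} is the product of the variables at its leaves. If this is $x^w$ for a word $w$, we call it a parse tree \deftext{for} $w$. The \deftext{scope} of a node in such a tree is the set of cells whose variables occur at or below it.
\end{definition}

Since $h$ is a homomorphism, induction on terms gives two facts.
\begin{description}
\item[(P1)] A term has a parse tree with a given monomial exactly when $h$ sends the coefficient of that monomial to $1$.
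\item[(P2)] At a point with coordinates in $\{0,1\}$, $h$ sends the value of a term to $1$ exactly when some parse tree uses only variables that are set to $1$.
\end{description}

We isolate the properties of the intermediate terms that the argument needs.

\begin{definition}
A term is \deftext{tame} if
\begin{description}
\item[(T1)] each of its parse trees contains a variable of every cell;
\item[(T2)] it has no parse tree for a null word;
\item[(T3)] whenever all variables of a parse tree occur in $x^w$ for a test word $w$, it is a parse tree for $w$.
\end{description}
\end{definition}

By (P1), every term that computes $cf_n$ for some $c\in S$ is tame.

\begin{lemma}\label{lem:scope}
Take two nodes, each in a parse tree for a word in a tame term. If the subterms at these nodes compute the same polynomial, their scopes are equal.
\end{lemma}

\begin{proof}
Let the scopes be $A$ and $A'$. By (P1), the first subterm has a parse tree with the monomial found below the second node. Graft it into the first tree at the first node. The result involves only cells in $(E\setminus A)\cup A'$, so (T1) gives $A\subseteq A'$. The other inclusion is symmetric. \qed
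\end{proof}

A set $A\subseteq E$ \deftext{splits} a row or column if it contains some but not all of its cells. A set $W$ of test words is \deftext{$A$-safe} if, for all $w,w'\in W$, the word that agrees with $w$ on $A$ and with $w'$ outside $A$ is not null. The \deftext{density} of $W$ is its proportion among all test words.

\begin{lemma}\label{lem:rectangle}
Suppose there are $m$ indices $i$ for which $A$ splits both $R_i$ and $C_i$. Then every $A$-safe set has density at most $(2/3)^m$.
\end{lemma}

\begin{proof}
Let $M$ be the set of these indices. Call a family $\mathcal F$ of pairs $(a,b)$ of disjoint subsets of $M$ \emph{valid} if $|a\cap b'|\ne1$ for all $(a,b),(a',b')\in\mathcal F$.

We first recall from~\cite{kw} why a valid family has at most $2^m$ members. This is clear for $m=0$. Otherwise fix $j\in M$. Delete $j$ from the members of $\mathcal F$ with $j\notin b$ to obtain $\mathcal F_1$, and from those with $j\notin a$ to obtain $\mathcal F_2$. Both are valid on $M\setminus\{j\}$. A disjoint pair $(a,b)$ on $M\setminus\{j\}$ has three extensions to $M$, and $\mathcal F$ cannot contain both $(a\cup\{j\},b)$ and $(a,b\cup\{j\})$. So if $\mathcal F$ contains two extensions, one is $(a,b)$ itself, which then lies in both $\mathcal F_1$ and $\mathcal F_2$. Hence $|\mathcal F|\le|\mathcal F_1|+|\mathcal F_2|\le2^m$ by induction.

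For each $i\in M$, choose a cell of $R_i$ and a cell of $C_i$ inside $A$, and likewise outside $A$. Given a test word $w$ and $a,b\subseteq M$, define $w^{a,b}$ as follows. For $i\in a$, add $\rho_i(w)$ to the first component at the chosen cell of $R_i\cap A$, and add $\gamma_i(w)$ to the second component at the chosen cell of $C_i\cap A$. For $i\in b$, do the same at the chosen cells outside $A$.

This multiplies $\rho_i$ and $\gamma_i$ by $1$, $2$ or $3=0$, according as $i$ lies in none, one or both of $a,b$. Consequently, if $a\cap b=\emptyset$ then $w\mapsto w^{a,b}$ is an involution on test words, and if $|a\cap b|=1$ then $w^{a,b}$ is null.

Let $W$ be $A$-safe. The word agreeing with $w^{a,b}$ on $A$ and with $w^{a',b'}$ outside $A$ is $w^{a,b'}$. So for each test word $w$, the disjoint pairs $(a,b)$ with $w^{a,b}\in W$ form a valid family. Averaged over $w$, the size of this family is $3^m$ times the density of $W$, and it is at most $2^m$. \qed
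\end{proof}

Call $A$ \deftext{mixed} if it splits both $R_i$ and $C_i$ for at least $n/36$ indices $i$.

Now fix a site $g=(g_1,\dots,g_k)$. For $J\subseteq[k]$, let $W_J$ consist of the test words $w$ with the following property: some tame term has a parse tree for $w$ containing nodes $\nu_j$, $j\in J$, with nonempty pairwise disjoint scopes, such that the subterm at $\nu_j$ computes $g_j$. If $W_J$ is nonempty, Lemma~\ref{lem:scope} shows that these scopes do not depend on the word, the term or the tree. Write $A_J$ for their union, and put
\[
\Bad(g)=\bigcup\{\,W_J : W_J\ne\emptyset\text{ and }A_J\text{ is mixed}\,\}.
\]

\begin{lemma}\label{lem:bad}
The density of $\Bad(g)$ is at most $2^{k-n/62}$.
\end{lemma}

\begin{proof}
Let $w,w'\in W_J$, and take a tree witnessing $w'\in W_J$. None of its nodes $\nu_j$ lies below another, since their scopes are nonempty and disjoint. By (P1), we may replace the part below each $\nu_j$ by a parse tree whose monomial is that of $w$ on the same scope. This gives a parse tree for the word that agrees with $w$ on $A_J$ and with $w'$ elsewhere. By (T2) that word is not null, so $W_J$ is $A_J$-safe.

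Lemma~\ref{lem:rectangle} now bounds the density of $\Bad(g)$ by $2^k(2/3)^{n/36}$, and $\log_2(3/2)>36/62$. \qed
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

We now define a property of parse trees that a step at site $g$ can destroy only for words in $\Bad(g)$.

\begin{definition}
A set $A\subseteq E$ is \deftext{row-like} if $N/3\le|A|\le2N/3$ and $A$ splits at most $n/6$ rows. A parse tree for a word is row-like if one of its scopes is.
\end{definition}

\begin{lemma}\label{lem:columns}
A row-like set splits more than $11n/12$ columns.
\end{lemma}

\begin{proof}
A row-like set $A$ meets at least $n/3$ rows, so it contains at least $n/6$ rows. By Lemma~\ref{lem:array}, fewer than $n/24$ columns are disjoint from $A$. The complement of $A$ is also row-like, so fewer than $n/24$ columns are contained in $A$. \qed
\end{proof}

\begin{lemma}\label{lem:ends}
For each test word, the terms of $P_n$ and $Q_n$ have exactly one parse tree each. That of $P_n$ is row-like, and that of $Q_n$ is not.
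\end{lemma}

\begin{proof}
All constants are natural numbers, and $h$ sends precisely the positive ones to $1$. Over $\N$, the coefficient of $x^w$ is a sum of positive integers, one for each parse tree for $w$. As this coefficient is $1$, the tree is unique.

In $P_n$ it is the tree through $z_n$ in~\eqref{eq:rec}. Its scopes are the sets $R_1\cup\dots\cup R_i$ and some subsets of single rows. The scope with $i=\lfloor n/2\rfloor$ is row-like. Symmetrically, every scope in the tree of $Q_n$ splits at most one column, so none is row-like by Lemma~\ref{lem:columns}. \qed
\end{proof}

For later use, call a replacement of the form~\eqref{eq:step} a \deftext{weak step} if $\ell$ and $r$ take the same values on $\{0,1\}^k$. Every term step is a weak step, and sites and cost are defined as before.

Let $T$ be a parse tree of the left side of a weak step. We define its \deftext{successors}, which are parse trees of the right side. If $T$ does not reach the hole of $K$, it is its own successor. Otherwise, below the hole it consists of a parse tree of $\ell$, with a parse tree of $t_j$ attached at each leaf $y_j$. Call these attached trees the \deftext{blocks} of $T$, and let $I$ be the set of variables $y_j$ that occur. Applying (P2) at the indicator of $I$, we find that $r$ has a parse tree whose variables lie in $I$. A successor is obtained by putting such a tree at the hole, and attaching at each of its leaves $y_j$ a block that $T$ attaches to $y_j$. Thus every parse tree has a successor.

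\begin{lemma}\label{lem:step}
Consider a weak step with site $g$ between tame terms. Let $T$ be a parse tree of its left side for a test word $w$, and let $T'$ be any successor. Then $T'$ is a parse tree for $w$. If $T$ is row-like and $w\notin\Bad(g)$, then $T'$ is row-like.
\end{lemma}

\begin{proof}
Every variable of $T'$ occurs in $T$, so the first claim is (T3). For the second, we may assume that $T$ reaches the hole.

The blocks of $T$ have pairwise disjoint scopes. Since $T'$ is again a tree for $w$, it uses every block with nonempty scope exactly once, and the scope at the hole is unchanged. So every nonempty scope of $T$ at a node of $K$, or at a node of a block, is also a scope of $T'$.

Let $A$ be a row-like scope of $T$. We are done unless it belongs to a node of $\ell$, in which case $A$ is a union of block scopes. Each block scope then lies inside $A$ or inside its complement, so it has at most $2N/3$ cells.

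In $T'$, start at the hole, whose scope contains $A$. While the current scope has more than $2N/3$ cells, move to a child with largest scope. A move retains at least half of the cells, and the walk stops no later than the root of a block. It therefore ends at a scope $A'$ which is a union of block scopes and satisfies $N/3\le|A'|\le2N/3$.

Suppose that $A'$ splits more than $n/6$ rows. By Lemma~\ref{lem:columns}, there are more than $n/12$ indices $i$ such that $A'$ splits $R_i$ and $A$ splits $C_i$. For each such $i$, one of the three sets
\[
A,\qquad A',\qquad A\mathbin{\triangle}A'
\]
splits both $R_i$ and $C_i$. Indeed, if the first two fail, then $A$ does not split $R_i$ and $A'$ does not split $C_i$, so the symmetric difference splits both. Hence one of the three sets is mixed.

This mixed set is a union of nonempty block scopes. By Lemma~\ref{lem:scope}, the blocks concerned are attached to distinct variables $y_j$. If $J$ is the set of their indices, then $T$ witnesses $w\in W_J$, and $A_J$ is mixed. This contradicts $w\notin\Bad(g)$. So $A'$ is row-like. \qed
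\end{proof}

\begin{proposition}\label{prop:general}
Consider a sequence of $k$-local weak steps through tame terms. Suppose that, for every test word, the first term has a row-like parse tree and the last term has none. Then the cost is at least $2^{n/62-k}$.
\end{proposition}

\begin{proof}
Take a test word and follow its row-like tree through successive successors. At some step it ceases to be row-like. By Lemma~\ref{lem:step}, the word lies in $\Bad(g)$ for the site $g$ of that step. The sets $\Bad(g)$ thus cover all test words, and Lemma~\ref{lem:bad} gives the bound. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The circuits $P_n$ and $Q_n$ have size $O(n)$ and are equal in $\PolyCirc_S$ for every commutative semiring $S$.
\begin{enumerate}
\item If $S$ is not a ring, every $k$-local derivation from $P_n$ to $Q_n$ has length at least $2^{n/62-k}$, and every equational proof of $P_n=Q_n$ has at least $2^{n/62-3}$ lines.
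\item If $S$ is a ring, the equations of $\PolyCirc_S$ give a derivation from $P_n$ to $Q_n$ of length $n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $h$ from Lemma~\ref{lem:hom} and pass to term steps by Lemma~\ref{lem:cost}. All terms in the sequence compute $f_n$, so they are tame. Lemma~\ref{lem:ends} and Proposition~\ref{prop:general} now apply. The second part is proved in Appendix~\ref{app:upper}. \qed
\end{proof}

\begin{corollary}
If $S$ is not a ring, then for every presentation of $\PolyCirc_S$ by the cartesian laws and a possibly infinite set of equations of bounded arity, there are equal circuits of size $O(n)$ whose shortest derivation has length $2^{\Omega(n)}$.
\end{corollary}

\begin{remark}
For these circuits, both parameters have the right order. Multiplying out gives a $3$-local derivation of length $2^{O(n)}$ over every $S$, by Lemma~\ref{lem:expand}. At the other extreme, one rule of arity $9N=O(n)$ suffices.
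\end{remark}

\section{Local Minima of Circuit Size}
\label{sec:minima}

An optimiser has no prescribed target, and only needs to reach some smaller circuit. The next theorem shows that this can be just as difficult.

\begin{theorem}\label{thm:minima}
Suppose $S$ is not a ring, and let $c\ge2$ be an integer. For all large $n$ there is a circuit $G$ of size between $n^c$ and $n^{c+2}$ such that
\begin{enumerate}
\item $G$ is equal in $\PolyCirc_S$ to a circuit of size $O(n\log n)$;
\item no $\lfloor n/200\rfloor$-local derivation of length at most $2^{n/200}$ leads from $G$ to a smaller circuit.
\end{enumerate}
\end{theorem}

\begin{proof}
All derivations in this proof are $\lfloor n/200\rfloor$-local. Let $d$ be the least even number with $\binom{d}{d/2}\ge n^{c+1}$. Then $d=O(\log n)$ and $\binom{d}{d/2}<4n^{c+1}$. Take $d$ disjoint copies of the variables, and write $P^{j},Q^{j}$ for $P_n,Q_n$ on the $j$th copy. For a nonempty family $\Sigma$ of $d/2$-element subsets of $[d]$, let
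\[
G_\Sigma=\sum_{\sigma\in\Sigma}\ \prod_{j\in\sigma}P^{j}\prod_{j\notin\sigma}Q^{j},
\]
with the subcircuits $P^j,Q^j$ shared. For large $n$ its size is at most $n^{c+2}$. It is equal to $|\Sigma|\prod_jP^j$, which has size $O(n\log n)$.

We show that $\Sigma$ can be recovered from any circuit $H$ reachable from $G_\Sigma$ in at most $L=n^{c+2}2^{n/200}$ steps. Let $\mathbf w$ be a $d$-tuple of test words, one for each copy. A parse tree for $\mathbf w$ is one whose monomial is the product of their monomials. Call it \emph{row-like at $j$} if it is row-like once the variables of the other copies are replaced by $1$. Let $\Sigma(H,\mathbf w)$ be the family of $d/2$-element sets $\sigma$ such that some parse tree of $H$ for $\mathbf w$ is row-like at every $j\in\sigma$.

By Lemma~\ref{lem:ends}, the tree through the summand $\tau$ of $G_\Sigma$ is row-like at $j$ exactly when $j\in\tau$. Hence $\Sigma(G_\Sigma,\mathbf w)=\Sigma$ for all $\mathbf w$.

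Unfold the derivation from $G_\Sigma$ to $H$ into term steps. For each $j$, replacing the other copies by $1$ gives a sequence of cost at most $L$ whose terms compute a constant multiple of $f_n$, and so are tame. Call $\mathbf w$ \emph{good} if, for every $j$, its $j$th word avoids $\Bad(g)$ for all sites $g$ of the $j$th sequence. By Lemma~\ref{lem:bad}, the proportion of tuples that are not good is at most
\[
d\,L\,2^{n/200-n/62}<1/2
\]
for large $n$. A successor remains a successor when variables are replaced by $1$. So Lemma~\ref{lem:step} applies to the same successor for all $j$ at once, and for good $\mathbf w$ no step can remove a member of $\Sigma(\cdot,\mathbf w)$. No step can add one either, because its reverse is a step with the same site. Thus $\Sigma(H,\mathbf w)=\Sigma$ for a strict majority of tuples.

It follows that $\Sigma$ is determined by the term of $H$, with each constant replaced by its image under $h$. Circuits with $9dN$ inputs and size below $n^c$ give only $2^{O(n^c\log n)}$ such terms, whereas there are at least $2^{n^{c+1}}-1$ families $\Sigma$. So for some $\Sigma$, every circuit within $L$ steps of $G_\Sigma$ has size at least $n^c$.

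Start from this $G_\Sigma$. Whenever a derivation of length at most $2^{n/200}$ leads to a smaller circuit, follow it. This happens at most $n^{c+2}$ times, so the final circuit $G$ lies within $L$ steps of $G_\Sigma$. It has all the stated properties. \qed
\end{proof}

\section{Rewriting Machine Learning Models: Case Studies}
\label{sec:cases}

We now consider specific model classes, and some ways in which one might try to strengthen their equations.

\paragraph{Probabilistic Circuits}
Sum-product networks~\cite{spn} are circuits over $\mathbb R_{\ge0}$. Up to normalisation, $P_n$ and $Q_n$ describe one distribution on $\Gamma^E$, with $x_{e,\alpha}$ as indicator inputs. By Theorem~\ref{thm:main}, rules of bounded arity that keep the weights nonnegative need exponentially many steps to pass from one description to the other. If negative weights are allowed along the way, polynomially many steps suffice.

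The lower bound also covers equality saturation~\cite{egg} with such rules. That method maintains the congruence closure of the rule instances applied so far. Each instance has one site, so the argument of Lemma~\ref{lem:cost} shows that $2^{\Omega(n)}$ instances are needed before $P_n$ and $Q_n$ are merged.

\paragraph{Saturating and Tropical Arithmetic}
The semiring $\Sat_m$ considered in~\cite{wz} is $\{0,\dots,m-1\}$, with sums and products truncated at $m-1$. Over it, different polynomials can define the same function, so an implementation may soundly use more rules than $\PolyCirc_S$ provides. For $m\ge4$ these rules do not remove the obstruction.

Call $S$ \deftext{rigid} if it has a homomorphism $h\colon S\to\B$ such that every polynomial in $S[y]$ defining the identity function on $S$ is sent by $h$ to $y\in\B[y]$.

\begin{theorem}
If $S$ is rigid, every $k$-local derivation from $P_n$ to $Q_n$ has length at least $2^{n/62-k}$, even if the two sides of a rule need only define the same function on $S$.
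\end{theorem}

\begin{proof}
The derivation unfolds into weak steps through terms that define the same function as $f_n$. By Lemma~\ref{lem:ends} and Proposition~\ref{prop:general}, it is enough to show that these terms are tame.

The function vanishes when the variables of one cell are $0$ and all others are $1$. It also vanishes at the indicator of the variables of a null word. By (P2), this gives (T1) and (T2). For (T3), fix a test word $w$ and a cell $e$. Replace $x_{e,w(e)}$ by $y$, the other variables of $x^w$ by $1$, and all remaining variables by $0$. The resulting term defines the identity function, since $F(w)=1$. By rigidity and (P1), every parse tree within the variables of $x^w$ contains $x_{e,w(e)}$ exactly once. \qed
\end{proof}

\begin{example}
For $m\ge4$, $\Sat_m$ is rigid with $h(a)=[a\ne0]$. Here $p(1)=1$ forces $p=y^j$, and then $p(2)=2$ forces $j=1$. The tropical semiring $(\mathbb R\cup\{-\infty\},\max,+)$ is rigid too: if $\max_j(c_j+jy)=y$ for all real $y$, only $c_1$ can be finite. On the other hand, $\Sat_2=\B$ and $\Sat_3$ are not rigid, because $y^2$ defines the identity.
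\end{example}

\paragraph{The Comparator}
To obtain functional completeness, Wilson and Zanasi extend $\PolyCirc_S$ by a comparator, with equations giving its value on pairs of constants. The lower bound of Theorem~\ref{thm:main} persists when this generator and these equations are added. To see this, eliminate comparators from a term, innermost first. Replace each by $1$ if its arguments compute the same polynomial, and by $0$ otherwise. A comparator equation then has no effect, and neither does a polynomial rule applied inside an argument of a comparator. The remaining replacements made by one step become $k$-local term steps with a common site.

\paragraph{Reverse Derivatives}
For a circuit $G$, let $\Rev[G]$ be the circuit produced by the defining equations of the reverse derivative in~\cite{wz}, that is, by backpropagation. Comparing these backward circuits is no easier than comparing the models.

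\begin{proposition}
If $S$ is not a ring, every $k$-local derivation from $\Rev[P_n]$ to $\Rev[Q_n]$ has length at least $2^{n/62-k}$.
\end{proposition}

\begin{proof}
Fix a cell $e$. For $G\in\{P_n,Q_n\}$, form $\widehat G$ by feeding $1$ into the change input of $\Rev[G]$, multiplying output $(e,\alpha)$ by $x_{e,\alpha}$, and summing over $\alpha$. A derivation between the reverse derivatives gives one of the same length between $\widehat P_n$ and $\widehat Q_n$.

Over $\N$, the circuit $\widehat G$ computes $\sum_\alpha x_{e,\alpha}\,\partial f_n/\partial x_{e,\alpha}=f_n$. So it has exactly one parse tree for each test word $w$. To find it, take the tree $T$ of $G$ for $w$ and the path from its root to the leaf in cell $e$. At each multiplication on this path, the backward pass multiplies the incoming value by the other factor. Choose the summands that follow the path, and parse the other factors as in $T$. The value arriving at a node of the path then has the complement of that node's scope in $T$.

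The two trees therefore have the same scopes up to complementation, and one is row-like exactly when the other is. Lemma~\ref{lem:ends} and Proposition~\ref{prop:general} finish the proof. \qed
\end{proof}

\section{Conclusions and Future Work}

We have shown that polynomial circuits over a semiring without subtraction admit no efficient presentation by equations of bounded arity, and that rewriting can be trapped far from the smallest circuit. The choice of arithmetic thus has an exponential effect on the cost of equational reasoning. These are worst-case asymptotic statements, and we have not tried to reduce their large constants.

Three questions remain. First, over rings we have given short derivations only for $P_n=Q_n$. We do not settle the problem of Hrube\v{s} and Tzameret, whether all identities over a field have short proofs. Second, our bounds allow an established equation to be reused in any context, but they do not allow new circuits to be substituted for its variables. Calculi with such a rule, or with $\Rev$ as an unexpanded operator, need further ideas. Third, the theorems bound the number of steps. It would be interesting to know whether some identity over $\N$ also forces an exponentially large intermediate circuit.

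\begin{thebibliography}{99}

\bibitem{agp} Atserias, A., Galesi, N., Pudl\'ak, P.: Monotone simulations of non-monotone proofs. J. Comput. Syst. Sci. 65 (2002)

\bibitem{sdr} Bonchi, F., Gadducci, F., Kissinger, A., Soboci\'nski, P., Zanasi, F.: String diagram rewrite theory II: rewriting with symmetric monoidal structure. Math. Struct. Comput. Sci. 32 (2022)

\bibitem{bcms} Bova, S., Capelli, F., Mengel, S., Slivovsky, F.: Knowledge compilation meets communication complexity. In: IJCAI (2016)

\bibitem{bkkk} Buss, S., Kabanets, V., Kolokolova, A., Kouck\'y, M.: Expander construction in $\mathrm{VNC}^1$. Ann. Pure Appl. Logic 171 (2020)

\bibitem{rdc} Cockett, R., Cruttwell, G., Gallagher, J., Lemay, J.S.P., MacAdam, B., Plotkin, G., Pronk, D.: Reverse derivative categories. In: CSL (2020)

\bibitem{cfgbl} Cruttwell, G.S.H., Gavranovi\'c, B., Ghani, N., Wilson, P., Zanasi, F.: Categorical foundations of gradient-based learning. In: ESOP (2022)

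\bibitem{hlw} Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006)

\bibitem{hrubes11} Hrube\v{s}, P.: How much commutativity is needed to prove polynomial identities? ECCC TR11-088 (2011)

\bibitem{hrubes20} Hrube\v{s}, P.: On $\epsilon$-sensitive monotone computations. Comput. Complexity 29 (2020)

\bibitem{ht09} Hrube\v{s}, P., Tzameret, I.: The proof complexity of polynomial identities. In: CCC (2009)

\bibitem{ht15} Hrube\v{s}, P., Tzameret, I.: Short proofs for the determinant identities. SIAM J. Comput. 44 (2015). Numbering as in arXiv:1112.6265

\bibitem{js} Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. J. ACM 29 (1982)

\bibitem{kw} Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. 53 (2015)

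\bibitem{krajicek} Kraj\'{\i}\v{c}ek, J.: Extended Frege proofs, circuits and rewriting. arXiv:2606.13367 (2026)

\bibitem{lt} Li, F., Tzameret, I.: Generating matrix identities and proof complexity. arXiv:1312.6242 (2013)

\bibitem{part} Part, F.: Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055 (2026)

\bibitem{spn} Poon, H., Domingos, P.: Sum-product networks: a new deep architecture. In: UAI (2011)

\bibitem{ry} Raz, R., Yehudayoff, A.: Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. J. Comput. Syst. Sci. 77 (2011)

\bibitem{razborov} Razborov, A.A.: On the distributional complexity of disjointness. Theor. Comput. Sci. 106 (1992)

\bibitem{valiant} Valiant, L.G.: Negation can be exponentially powerful. Theor. Comput. Sci. 12 (1980)

\bibitem{egg} Willsey, M., Nandi, C., Wang, Y.R., Flatt, O., Tatlock, Z., Panchekha, P.: egg: fast and extensible equality saturation. In: POPL (2021)

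\bibitem{wz} Wilson, P., Zanasi, F.: Categories of differentiable polynomial circuits for machine learning. In: ICGT (2022)

\bibitem{dewolf} de Wolf, R.: Nondeterministic quantum query and communication complexities. SIAM J. Comput. 32 (2003)

\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}
\label{app:upper}

All derivations in this appendix use only the equations of $\PolyCirc_S$. Fix an order on variables and on monomials, and a bracketing of sums and products. Every polynomial then has a \emph{normal form} as a sum of monomials with nonzero coefficients, the empty sum being $0$.

\begin{lemma}\label{lem:expand}
Suppose a circuit with one output has size $s$, and each gate computes a polynomial of degree at most $d$ with at most $M$ monomials. Then it can be rewritten to normal form in a number of steps polynomial in $s$, $d$ and $M$.
\end{lemma}

\begin{proof}
Treat the gates in topological order. Once the operands of a gate are in normal form, make private copies of them by the cartesian laws. For a multiplication, distribute to obtain at most $M^2$ products, and sort the factors in each. Then, for either operation, sort the summands, combine the coefficients of equal monomials, and remove zero summands. This takes a number of steps polynomial in $d$ and $M$. The result stays shared among all later gates, so each gate is treated once. \qed
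\end{proof}

Each gate of $P_n$ and $Q_n$ computes a polynomial of the form $\gen{\theta}_A$, which has degree at most $N$ and at most $9^N$ monomials. This gives a derivation of length $2^{O(n)}$ over every $S$. Over a ring, we can first make all gates sparse.

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Let $S$ be a ring, and consider the linear circuit
\[
\Lambda(z,p,q,s)=(z+p,\ q-z,\ z+s).
\]
Write $\Phi(z,p,q,s,X,Y)$ for one round of~\eqref{eq:rec}, and let
\[
\Psi(a,b,c,X,Y)=\bigl(a(X+Y),\ \ b(X+Y)+aY,\ \ c(X+Y)+(a+2b)Y\bigr).
\]
Expanding both sides shows that
\begin{equation}\label{eq:slide}
\Lambda(\Phi(z,p,q,s,X,Y))=\Psi(\Lambda(z,p,q,s),X,Y).
\end{equation}
This is a fixed identity over $\Z$, so it has a derivation of constant length.

The sum $z_n+s_n$ in $P_n$ is the third output of $\Lambda$ applied after the last round. Using~\eqref{eq:slide} $n$ times, move $\Lambda$ back to the initial values. The new circuit runs $n$ rounds of $\Psi$ from $(1,-1,1)$. After round $i$ its three wires compute $\gen{1}$, $\gen{U_i-1}$ and $\gen{(U_i-1)^2}$ over $R_1\cup\dots\cup R_i$.

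Every gate now computes some $\gen{\theta}_A$ in which $\theta$ is a sum of $O(n^2)$ integer-valued functions, each depending on $O(1)$ cells. For the rounds of $\Psi$, this follows by expanding $(U_i-1)^2$. For the other two summands of~\eqref{eq:Frow}, it follows by expanding $\varphi\psi$ in the proof of Proposition~\ref{prop:circuits}.

Next, for each cell $e$ compute $\xi_e=\sum_{\alpha}x_{e,\alpha}$, and rewrite the input $x_{e,0}$ as $\xi_e-\sum_{\alpha\ne0}x_{e,\alpha}$. This takes $O(n)$ steps in total. The circuit becomes an invertible linear change of variables, followed by a circuit $P_n'$ in the new inputs $\xi_e$ and $x_{e,\alpha}$, $\alpha\ne0$. If $\theta$ depends only on the cells in $B\subseteq A$, then
\[
\gen{\theta}_A=\gen{\theta}_B\prod_{e\in A\setminus B}\xi_e ,
\]
which has at most $9^{|B|}$ monomials in the new inputs. So each gate of $P_n'$ has $O(n^2)$ monomials of degree at most $N$. By Lemma~\ref{lem:expand}, $P_n'$ reaches its normal form in $n^{O(1)}$ steps.

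Treat $Q_n$ in the same way, with the same change of variables, to obtain $Q_n'$. Since that change is invertible, $P_n'$ and $Q_n'$ compute the same polynomial and have the same normal form. The derivation for $P_n$, followed by the reverse of the derivation for $Q_n$, has length $n^{O(1)}$. \qed
\end{proof}

\end{document}
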